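# On Information Closures of Exponential Families: Covering by Log-Convex Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— The reverse information closure of a full exponential family on $\mathbb R^d$ is a union of three log-convex families if $d=3$, of a bounded number if $d=4$, and of countably many if $d=5$. Examples show that three may be needed for $d=3$, infinitely many for $d=5$, and continuum many for $d=6$. The closure meets the open log-convex segment between two of its members in at most $\max\{d-1,2d-5\}$ intervals, and this bound is attained for each $d\ge2$.**

***Index Terms*— Convexity number, exponential family, information closure, log-convexity.**

## I. Introduction

A probability measure (PM) $P$ belongs to the *reverse information closure* $cl_{rI}(\mathcal S)$ of a family $\mathcal S$ if the information divergence $D(P\|Q_n)$ tends to zero for some $Q_n\in\mathcal S$. The family is *rI-closed* if this adds nothing to it. Two PMs with densities $p,q$ that are not mutually singular have *log-convex combinations*, with densities proportional to $p^{1-s}q^s$, $0<s<1$. A family stable under these combinations is *log-convex*.

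Csiszár and Matúš [4] proved that the *rI*-closure of an exponential family on $\mathbb R^2$ is log-convex. On $\mathbb R^3$, they exhibited two members of such a closure with a log-convex combination outside it. In [5] they described the variation closure and gave a criterion for a single PM to lie in the *rI*-closure.

Here we ask how badly log-convexity can fail. Let $\gamma_d$ be the least cardinal such that the *rI*-closure of every full exponential family on $\mathbb R^d$ is a union of at most $\gamma_d$ log-convex families. This is the analogue of the convexity number studied in geometry [7], [8]. The results of [4] give $\gamma_2=1$ and $\gamma_3\ge2$. We obtain the following values.

| $d$ | $\le2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|
| $\gamma_d$ | $1$, by [4] | $3$ | finite | $\aleph_0$ | $2^{\aleph_0}$ |

Thus a finite decomposition first fails in dimension five, and a countable one in dimension six. The exact value of $\gamma_4$ is left open.

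Section II contains the examples, and Section III the upper bounds, which rest on [5]. Section IV determines how many pieces the closure can cut from a single log-convex segment.

## II. The examples

For a finite nonzero Borel measure $\mu$ on $\mathbb R^d$, put $\Lambda_\mu(\vartheta)=\ln\int e^{\langle\vartheta,x\rangle}\mu(dx)$, and let $dom(\Lambda_\mu)$ be the set where this is finite. The full exponential family $\mathcal E_\mu$ is formed by the PMs $Q_{\mu,\vartheta}$, $\vartheta\in dom(\Lambda_\mu)$, with $\mu$-densities $e^{\langle\vartheta,x\rangle-\Lambda_\mu(\vartheta)}$. Write $\mathcal C=cl_{rI}(\mathcal E_\mu)$, and let $\overline{\mathcal C}$ be the smallest *rI*-closed family containing $\mathcal E_\mu$.

*Theorem 1:* There are measures $\mu$ on $\mathbb R^3$, $\mathbb R^5$ and $\mathbb R^6$ for which $\mathcal C$ contains, respectively, three, infinitely many, and continuum many mutually equivalent PMs, any two of which have a log-convex combination outside $\overline{\mathcal C}$. In the last two cases, all log-convex combinations of any two of these PMs are outside $\overline{\mathcal C}$.

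A log-convex subfamily of $\overline{\mathcal C}$ contains at most one of these PMs. Hence the lower bounds in the table follow, and they persist however often the closure is iterated. Higher dimensions are covered by placing $\mu$ in a subspace.

We recall one construction. The convex core $cc(\mu)$ is obtained by intersecting the convex Borel sets of full measure. For a face $F$ of it, the restriction $\mu^F$ of $\mu$ to $cl(F)$ has convex core $F$, and there are at most countably many faces [2]. The union $ext(\mathcal E_\mu)$ of the families $\mathcal E^F=\mathcal E_{\mu^F}$ is *rI*-closed and log-convex [3, Theorem 2]. In particular, $\mathcal C$ has at most $2^{\aleph_0}$ members.

As in [4], our measures sit on two parallel hyperplanes. To an affine function $\ell(\vartheta)=\langle\vartheta,x\rangle+c$ on $\mathbb R^k$, associate the atom of mass $e^c$ at $x$. Consider two nonempty countable lists of affine functions, $\ell$ and $\ell'$, such that
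$$\Xi=\Big\{\vartheta:\ \sum_\ell e^{\ell(\vartheta)}+\sum_{\ell'}e^{\ell'(\vartheta)}<\infty\Big\}$$
is nonempty, and move the origin of the parameter space into $\Xi$. The atoms of the two lists then add up to finite measures $\nu$ and $\nu'$. Add to $\nu$ unit masses at zero and at the coordinate unit vectors, and set
$$\mu=\nu\times\delta_1+\nu'\times\delta_0,\qquad P_\theta=Q_{\nu,\theta}\times\delta_1 .$$
Then $dom(\Lambda_\mu)=\Xi\times\mathbb R$. For $\theta,\vartheta\in dom(\Lambda_\nu)$,
$$D(P_\theta\|P_\vartheta)<\infty\iff\sum_\ell e^{\ell(\theta)}\,|\ell(\vartheta)-\ell(\theta)|<\infty. \tag{1}$$

The first two parts of the next lemma are instances of the criteria in [4], [5].

*Lemma 1:* Let $\mu$ be as above.

(i) If $a\in dom(\Lambda_\nu)$, the segment $(a,b]$ lies in $\Xi$, and $D(P_a\|P_b)<\infty$, then $P_a\in\mathcal C$.

(ii) If $P_\theta\in\mathcal C$, then $\theta$ is a limit of points $\vartheta\in\Xi$ with $D(P_\theta\|P_\vartheta)<\infty$.

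(iii) Let $W\subseteq dom(\Lambda_\nu)\setminus\Xi$. Suppose that, for each $\theta\in W$, all $\vartheta\in dom(\Lambda_\nu)$ sufficiently close to $\theta$ with $D(P_\theta\|P_\vartheta)<\infty$ belong to $W$. Then $P_\theta\notin\overline{\mathcal C}$ for $\theta\in W$.

*Proof:* For $\vartheta\in\Xi$,
$$D(P_\theta\|Q_{\mu,(\vartheta,h)})=D(P_\theta\|P_\vartheta)-\ln Q_{\mu,(\vartheta,h)}(\mathbb R^k\times\{1\}), \tag{2}$$
and the logarithm increases to zero as $h\to+\infty$. Convexity of $\Lambda_\nu$ gives $D(P_a\|P_{a+\varepsilon(b-a)})\le\varepsilon D(P_a\|P_b)$, whence (i).

If $D(P_\theta\|P_{\vartheta_n})\to0$, the probabilities of the $k+1$ added atoms converge, and so $\vartheta_n\to\theta$. With (2), this gives (ii).

For (iii), it suffices to show that $ext(\mathcal E_\mu)\setminus\{P_\theta:\theta\in W\}$ is *rI*-closed. Let $\theta\in W$ and $D(P_\theta\|Q_n)\to0$ with $Q_n\in ext(\mathcal E_\mu)$. Eventually $Q_n$ dominates $P_\theta$, whose support spans a hyperplane. Hence $Q_n$ is either $Q_{\mu,(\vartheta_n,h_n)}$ with $\vartheta_n\in\Xi$, or $P_{\vartheta_n}$. By (2), $D(P_\theta\|P_{\vartheta_n})\to0$, so eventually $\vartheta_n\in W$. The first possibility is then excluded, and $Q_n$ is one of the removed PMs. $\square$

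A *configuration* in $\mathbb R^k$ consists of the following data:

- an index set $T$, which is either a set of integers or the interval $(0,1)$;
- points $a_t,b_t\in\mathbb R^k$ depending continuously on $t\in T$;
- a number $0\le\kappa<1$;
- a nonempty relatively open set $A\subseteq T^2$ of pairs of distinct indices;
- affine functions $u_\alpha,v_\alpha$ depending continuously on $\alpha\in A$.

For each $\alpha=(t,t')\in A$ we require
$$\begin{gathered}
u_\alpha(a_t)=u_\alpha(b_t)=u_\alpha(a_{t'})=0,\\
u_\alpha(a_r)>0\ \ (r\ne t,t'),\qquad u_\alpha(b_r)>0\ \ (r\neq t),\\
v_\alpha(a_t)=0,\qquad v_\alpha(b_t)=\kappa,\qquad v_\alpha(a_{t'})=1 .
\end{gathered}\tag{3}$$

*Proposition 1:* To any configuration in $\mathbb R^k$ there exist a measure $\mu$ on $\mathbb R^{k+1}$ of the above form and a set $T^*\subseteq T$ such that $P_{a_r}\in\mathcal C$ for $r\in T^*$, while
$$P_{(1-s)a_r+sa_{r'}}\notin\overline{\mathcal C}\qquad\text{for } r,r'\in T^*,\ (r,r')\in A,\ \kappa<s<1 .$$
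Here $T^*=T$ if $T$ consists of integers, and $T^*$ is a Cantor set if $T=(0,1)$.

*Proof:* For $\alpha=(t,t')\in A$ and $R>1$, define
$$\begin{aligned}
\ell=\ell_{\alpha,R}&=-R\,u_\alpha-(\ln R)\,v_\alpha-\sqrt{\ln R},\\
\ell'=\ell'_{\alpha,R}&=-R^2u_\alpha+R\,(v_\alpha-\kappa)-\sqrt{\ln R}.
\end{aligned}$$
For $n\ge1$, consider the continuous function of $r\in T$
$$c_{\alpha,R,n}(r)=e^{\ell(a_r)}\big(1+|\ell(b_r)-\ell(a_r)|\big)+e^{\ell(b_r)}+\max_{1/n\le\varepsilon\le1}e^{\ell'((1-\varepsilon)a_r+\varepsilon b_r)} .$$

For fixed $\alpha,n,r$, this tends to zero as $R\to\infty$. Indeed, if $r=t$, then $\ell(a_r)=-\sqrt{\ln R}$ and $\ell(b_r)=\ell(a_r)-\kappa\ln R$, while $\ell'\le-\sqrt{\ln R}$ on $[a_r,b_r]$. If $r\ne t$, then $u_\alpha>0$ on $(a_r,b_r]$, which takes care of the last two terms. In the first term the bracket is $O(R)$. The factor $e^{\ell(a_r)}$ equals $R^{-1}e^{-\sqrt{\ln R}}$ for $r=t'$, and decays exponentially for the remaining $r$.

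We choose finite sets $T_n\subseteq T$ and numbers $R_n>n$ and $0<\rho_n<1/n$ recursively. Given $T_n$, put $A_n=A\cap T_n^2$. Take first $R_n$ large and then $\rho_n$ small, so that
$$\sum_{\alpha\in A_n}c_{\alpha,R_n,n}(r)<2^{-n}\qquad\text{if } r\in T,\ \operatorname{dist}(r,T_n)\le\rho_n. \tag{4}$$
Decreasing $\rho_n$, we also arrange that the coefficients of $u_\alpha-u_\beta$ and $v_\alpha-v_\beta$ are at most $R_n^{-2}$ in modulus whenever $\alpha\in A_n$, $\beta\in A$ and $\|\alpha-\beta\|_\infty\le\rho_n$.

In the integer case, let $T_n$ increase to $T^*=T$. If $T=(0,1)$, start from $T_1=\{1/2\}$. Require that the closed intervals of radius $\rho_n$ around the points of $T_n$ be disjoint and lie in those of the preceding stage (in $T$ for $n=1$). Form $T_{n+1}$ by choosing two interior points in each of them. These nested unions of intervals intersect in a Cantor set $T^*$.

The two lists consist of $\ell_{\alpha,R_n}$ and of $\ell'_{\alpha,R_n}$, where $n\ge1$ and $\alpha\in A_n$. Every $r\in T^*$ satisfies (4) for all large $n$. Therefore $a_r\in dom(\Lambda_\nu)$, $(a_r,b_r]\subseteq\Xi$, and $D(P_{a_r}\|P_{b_r})<\infty$ by (1). Lemma 1(i) gives $P_{a_r}\in\mathcal C$.

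Now let $\beta=(r,r')\in A$ with $r,r'\in T^*$, and put
$$W=\{\theta\in dom(\Lambda_\nu):\ u_\beta(\theta)=0,\ \kappa<v_\beta(\theta)<1\}.$$
Since $A$ is open, for large $n$ there is $\alpha_n\in A_n$ with $\|\alpha_n-\beta\|_\infty\le\rho_n$. Let $\ell_n,\ell_n'$ be the corresponding functions of stage $n$. For $\theta\in W$,
$$\ell_n'(\theta)=R_n\big(v_\beta(\theta)-\kappa\big)-\sqrt{\ln R_n}+O(1)\to+\infty,$$
so $\theta\notin\Xi$. Moreover, if $u_\beta(\vartheta)\neq0$, then
$$e^{\ell_n(\theta)}|\ell_n(\vartheta)-\ell_n(\theta)|\sim|u_\beta(\vartheta)|\,R_n^{\,1-v_\beta(\theta)}e^{-\sqrt{\ln R_n}}\to+\infty .$$
By (1), finiteness of $D(P_\theta\|P_\vartheta)$ thus forces $u_\beta(\vartheta)=0$. Hence Lemma 1(iii) applies to $W$, which contains $(1-s)a_r+sa_{r'}$ for $\kappa<s<1$. $\square$

*Proof of Theorem 1:* By Proposition 1, it remains to give three configurations.

For $k=2$, let $T=\{1,2,3\}$, with addition modulo three. Let $a_1,a_2,a_3$ be the vertices of a triangle, with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. Put $b_t=(a_t+a_{t+1})/2$ and $\kappa=1/2$. The set $A$ consists of the pairs $\alpha=(t,t+1)$, with $u_\alpha=\lambda_{t+2}$ and $v_\alpha=\lambda_{t+1}$.

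In the other two configurations, $\kappa=0$ and $A=\{(t,t'):t<t'\}$.

For $k=4$ we use the moment curve $m(y)=(y,y^2,y^3,y^4)$, a familiar source of examples on convex covers; cf. [7]. Let $T=\{1,2,\dots\}$, $a_t=m(2t)$ and $b_t=m(2t+1)$. Affine functions on $\mathbb R^4$ correspond, by composition with $m$, to polynomials of degree at most four. With $q(y)=(y-2t)(y-2t-1)$, let $u_\alpha$ correspond to $q(y)(y-2t')^2$ and $v_\alpha$ to $q(y)/q(2t')$. Then (3) holds, since $q$ is positive at all integers other than $2t$ and $2t+1$.

For $k=5$, identify $\mathbb R^5$ with the affine space of linear functionals on polynomials of degree at most five that take the value $1$ at the polynomial $y$. Each such polynomial defines an affine function by evaluation. Let $T=(0,1)$ and
$$a_t(p)=p'(t),\qquad b_t(p)=\frac{p'(t)+p(t)}{1+t}.$$
For $\alpha=(t,t')$, let $u_\alpha$ and $v_\alpha$ be defined by the polynomials
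$$p(y)=\int_t^y(w-t)^2(w-t')^2\,dw\qquad\text{and}\qquad \frac{(y-t)^2}{2(t'-t)},$$
respectively. The only condition in (3) that is not immediate is $p'(r)+p(r)>0$ for $r\ne t$. For $r>t$, it holds because $p(r)>0$. For $r<t$, the function $p'$ decreases on $[r,t]$, so $-p(r)\le(t-r)p'(r)<p'(r)$. $\square$

## III. Upper bounds

The dimensions in Theorem 1 cannot be lowered, and the number three cannot be increased.

*Theorem 2:* The *rI*-closure of a full exponential family on $\mathbb R^d$ is a union of

(i) three log-convex families if $d=3$;

(ii) at most $N$ log-convex families if $d=4$, where $N$ is a finite absolute constant;

(iii) countably many log-convex families if $d=5$.

We may assume that $cc(\mu)$ has dimension $d$, since otherwise the family can be represented in a lower dimension. Write $\Theta=dom(\Lambda_\mu)$ and $Q_\vartheta=Q_{\mu,\vartheta}$. For a face $F$ of $cc(\mu)$, let $\pi_F$ be the orthogonal projection onto the linear space $lin(F)$ parallel to $F$. The members $Q_{F,\theta}$ of $\mathcal E^F$ are parametrized bijectively by $\theta\in\Theta_F=dom(\Lambda_{\mu^F})\cap lin(F)$.

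Let $K_F$ be the set of $\theta$ for which $Q_{F,\theta}$ is in the variation closure of $\mathcal E_\mu$. Let $S_F\subseteq K_F$ be the set of those for which it is in $\mathcal C$. We use the following facts, where $ri$ denotes relative interior.

**(A)** The set $K_F$ is either empty or equal to $cl(\pi_F\Theta)\cap\Theta_F$. In the latter case it is convex, contains $\pi_F\Theta$, and satisfies $ri(K_F)\subseteq S_F$ [5, Theorem 2 and Lemma 7].

**(B)** If $Q_{\vartheta_n}\to P\in ext(\mathcal E_\mu)$ in variation and $D(P\|Q_{\vartheta_n})$ is eventually finite, then this divergence tends to zero [5, Theorem 3(i)].

**(C)** If $F$ is a *facet*, that is, a face of dimension $d-1$, then $\pi_F\Theta\subseteq S_F$ [4, Lemma 3]. Its outer unit normal $n_F$ satisfies $\Theta+hn_F\subseteq\Theta$ for $h\ge0$, because $\langle n_F,x\rangle$ is bounded above $\mu$-almost everywhere.

**(D)** For finitely many $i$, let $Q_{\vartheta_{i,n}}$ converge in variation to PMs with $\mu$-densities $p_i$ whose product is not almost everywhere zero. Let $\lambda_i>0$ sum to one. Then $Q_{\sum_i\lambda_i\vartheta_{i,n}}$ converges in variation to the PM with density proportional to $\prod_i p_i^{\lambda_i}$. This follows from Hölder's inequality and $|a^\lambda-b^\lambda|\le|a-b|^\lambda$.

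We first decompose a single set $S_F$. Until the end of Proposition 2, fix $F$ with $K_F\ne\emptyset$, and write $K=K_F$, $S=S_F$, $k=\dim K$ and $P_\theta=Q_{F,\theta}$. For $\theta\in K$, let
$$G(\theta)=\{\vartheta\in K:\ \langle\vartheta-\theta,x\rangle\text{ is }P_\theta\text{-integrable}\}.$$
For $\vartheta\in\Theta$, the divergence $D(P_\theta\|Q_\vartheta)$ is finite exactly when $\pi_F\vartheta\in G(\theta)$. Since $y^+\le e^y$,
$$\langle\vartheta-\theta,x\rangle^+\ \text{ is $P_\theta$-integrable for all }\theta,\vartheta\in K. \tag{5}$$
It follows from (5) that $G(\theta)$ is a face of $K$ containing $\theta$.

*Lemma 2:* Let $\theta=\sum_i\lambda_i\theta_i$ be a convex combination, with positive weights, of points of $S$. If $G(\theta_i)\subseteq G(\theta)$ for all $i$, then $\theta\in S$.

*Proof:* Choose $\vartheta_{i,n}\in\Theta$ with $D(P_{\theta_i}\|Q_{\vartheta_{i,n}})$ finite and tending to zero. Then $\vartheta_n=\sum_i\lambda_i\vartheta_{i,n}$ satisfies $\pi_F\vartheta_n\in G(\theta)$. By (D), $Q_{\vartheta_n}\to P_\theta$ in variation, and (B) applies. $\square$

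Call $\theta,\theta'\in K$ *concordant* if every face of $K$ that contains both points contains either both or neither of $G(\theta)$ and $G(\theta')$. The next lemma reduces the covering problem to colouring a graph.

*Lemma 3:* The convex hull of a set of pairwise concordant points of $S$ is contained in $S$.

*Proof:* Let $\theta=\sum_i\lambda_i\theta_i$ be a convex combination of such points, with positive weights. Fix $j$ and $\vartheta\in G(\theta_j)$. By Lemma 2, it suffices to prove $\vartheta\in G(\theta)$.

Choose $\vartheta_i\in ri(G(\theta_i))$ and put $z_i=(\theta+\vartheta_i)/2$. The face having $z_i$ in its relative interior contains $\theta$ and $\vartheta_i$. Hence it contains $\theta_i$, $\theta_j$ and $G(\theta_i)$, and by concordance also $\vartheta$. Thus $z_i=\varepsilon_i\vartheta+(1-\varepsilon_i)w_i$ for some $w_i\in K$ and $0<\varepsilon_i<1$. Equivalently,
$$\varepsilon_i(\theta-\vartheta)=\tfrac12(\theta_i-\vartheta_i)+\tfrac12(\theta-\theta_i)+(1-\varepsilon_i)(w_i-\theta).$$
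Here $\theta_i\in G(\theta)$, because $G(\theta)$ is a face. Put $g_i(x)=|\langle\theta_i-\vartheta_i,x\rangle|$. Using (5) for $w_i$, we find a constant $c>0$ and a $P_\theta$-integrable function $h$ such that $\langle\theta-\vartheta,x\rangle\le c\,g_i(x)+h(x)$ for every $i$. Consequently,
$$\langle\theta-\vartheta,x\rangle\le c\prod_i g_i(x)^{\lambda_i}+h(x).$$
By Hölder's inequality,
$$\int\prod_i g_i^{\lambda_i}\,e^{\langle\theta,x\rangle}d\mu^F\le\prod_i\Big(\int g_i\,e^{\langle\theta_i,x\rangle}d\mu^F\Big)^{\lambda_i}<\infty .$$
So the positive part of $\langle\theta-\vartheta,x\rangle$ is $P_\theta$-integrable, and the negative part is by (5). $\square$

*Lemma 4:* Let $\theta_s=\theta+s\tau$, $\tau\ne0$, belong to $K$ for $s$ in an open interval. There are subspaces $M^+(s)$ and $M^-(s)$ of $lin(K)$, both containing $\tau$, the first nonincreasing and the second nondecreasing in $s$, such that
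$$G(\theta_s)=K\cap(\theta+M(s)),\qquad M(s)=M^+(s)\cap M^-(s).$$
In particular, $G(\theta_s)$ takes at most $2k-1$ values.

*Proof:* Let $M^\pm(s)$ consist of those $\sigma\in lin(K)$ for which $|\langle\sigma,x\rangle|e^{\langle\theta_s,x\rangle}$ is $\mu^F$-integrable over $\{x:\pm\langle\tau,x\rangle\ge0\}$. The monotonicity is clear. Both spaces contain $\tau$ by (5), and the formula for $G(\theta_s)$ follows. The integer $\dim M^-(s)-\dim M^+(s)$ lies between $1-k$ and $k-1$, and it increases whenever either space changes. $\square$

The following facts on convex sets are standard. A proof is included because our sets need not be closed.

*Lemma 5:* In a finite-dimensional convex set, there are at most countably many faces of codimension one. A face of codimension at most two lies in at most four faces, counting itself and the whole set. All but countably many faces of codimension three lie in only finitely many faces.

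*Proof:* We may suppose that the set $X$ has interior points. For a face $G$, let $N(G)$ be the closed pointed cone of vectors $n$ such that $\langle n,\cdot\rangle$ is maximized over $X$ at every point of $G$. The nearest-point map of $cl(X)$ sends $ri(G)+N(G)$ to $ri(G)$, so these sets are disjoint for different $G$. They have interior points when $\dim N(G)$ equals the codimension of $G$. Hence only countably many faces have this property, and all faces of codimension one are among them.

If $G$ is proper and $\dim N(G)\le2$, then $N(G)$ is generated by two nonzero vectors, possibly equal. They expose proper faces $X_1,X_2$. A proper face containing $G$ maximizes a nonzero vector of $N(G)$, so it lies in $X_1$ or $X_2$. In codimension at most two, this leaves only $G,X_1,X_2,X$. In codimension three, apply that conclusion inside $X_1$ and $X_2$. $\square$

Besides the five colour theorem, we need two results on infinite graphs. First, for finite $n$, a graph is $n$-colourable if all its finite subgraphs are [1]. Second, suppose a graph contains no complete bipartite graph $K_{n,\aleph_1}$, for some finite $n$. Then its vertices can be well-ordered so that each has finitely many earlier neighbours [6].

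*Lemma 6:* Let $0\le p<q<k\le4$. To each $E$ in a collection of $p$-dimensional faces of $K$, assign a $q$-dimensional face $\Phi(E)\supset E$. The collection can be coloured so that
$$E'\subset\Phi(E)\ \Longrightarrow\ \Phi(E')=\Phi(E)$$
whenever $E,E'$ have the same colour. Five colours suffice if $k\le3$, and countably many if $k=4$.

*Proof:* Let $\Gamma$ be the bipartite graph of inclusions between the collection and the $q$-dimensional faces. Choose a point $z_G\in ri(G)$ in every face $G$.

Let $k\le3$. Draw the edge $E\subset\Psi$ of $\Gamma$ as the segment $[z_E,z_\Psi]$. Apart from $z_E$, this segment lies in $ri(\Psi)$, and different segments leave $z_\Psi$ in different directions. So the drawing has no crossings. Any finite part of it lies on the relative boundary of the intersection of $cl(K)$ with a large ball. Thus the finite subgraphs of $\Gamma$ are planar, and this remains true after all edges $\{E,\Phi(E)\}$ are contracted. Colour the contracted graph with five colours, and give $E$ the colour of $\Phi(E)$.

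Let $k=4$. If $q=3$, the face $\Phi(E)$ itself can serve as the colour, by Lemma 5. If $q\le2$, two different $q$-dimensional faces meet in a set of dimension at most one, so they have at most two common neighbours in $\Gamma$. Hence $\Gamma$ contains no $K_{3,3}$. Well-order its vertices so that each vertex $G$ has a finite set $B(G)$ of earlier neighbours. We give $E$ a pair of colours.

For the first, join $E$ to the other members of $B(\Phi(E))$. Among the faces $E$ with $|B(\Phi(E))|=n$, every finite subgraph of this graph has average degree at most $2n$, so $2n+1$ colours suffice. Use disjoint palettes for different $n$.

The second colour is a ball $U(E)$ with rational centre and radius that contains $z_{\Phi(E)}$ but no $z_\Psi$ with $\Psi\in B(E)\setminus\{\Phi(E)\}$.

Suppose $E'\subset\Phi(E)\neq\Phi(E')$. If $E'$ precedes $\Phi(E)$, the first colours of $E$ and $E'$ differ. Otherwise $\Phi(E)\in B(E')$, and $z_{\Phi(E)}\in U(E)\setminus U(E')$. $\square$

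*Proposition 2:* If $k\le4$, then $S$ is a union of countably many convex sets. If $k\le3$, then $N_0$ convex sets suffice, where $N_0$ is a finite absolute constant.

*Proof:* By Lemma 3, it is enough to cover $K$ by that many classes of pairwise concordant points. Let $E(\theta)\subseteq G(\theta)$ be the face having $\theta$ in its relative interior.

The points with $G(\theta)=E(\theta)$ form one such class. So do the points with any fixed value of $G(\theta)$. Set aside the former class and the class with $G(\theta)=K$. If $k=4$, also set aside the countably many classes for which $G(\theta)$ is a one-dimensional face lying in infinitely many faces. For each remaining $\theta$, we have $1\le\dim G(\theta)<k$. By Lemma 5, $G(\theta)$ lies in finitely many proper faces, and in at most three if $k\le3$.

For a given face $E$, the map $G$ takes at most seven values on $ri(E)$. This is trivial if $\dim E=0$. It follows from Lemma 4 if $\dim E=1$, and from Lemma 5 if $\dim E\ge2$. Hence the remaining points can be split into seven groups, in each of which $G(\theta)$ is determined by $E=E(\theta)$.

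Within a group, list the proper faces containing $G(\theta)$ as $\Phi_1(E),\dots,\Phi_r(E)$. Subdivide the group according to $r$ and the dimensions of $E,\Phi_1(E),\dots,\Phi_r(E)$. In each part, apply Lemma 6 to each of the maps $\Phi_i$, and subdivide according to the resulting $r$ colours. The number of classes is countable, and bounded by an absolute constant if $k\le3$.

Let $\theta,\theta'$ be in one class, and let a proper face contain $G(\theta)$ and $\theta'$. This face is $\Phi_i(E(\theta))$ for some $i$, and it contains $E(\theta')$. So it equals $\Phi_i(E(\theta'))$ and contains $G(\theta')$. By symmetry, $\theta$ and $\theta'$ are concordant. $\square$

For finite bounds, pieces from different faces of $cc(\mu)$ must be merged. Let $Q_{F,\theta}$ and $Q_{F',\theta'}$ in $\mathcal C$ be not mutually singular. Their log-convex combinations are mutually equivalent members of $ext(\mathcal E_\mu)$, so they lie in one family $\mathcal E^H$. Comparing convex cores gives $H\subseteq F\cap F'$. The combinations are
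$$Q_{H,(1-s)\eta+s\eta'},\qquad \eta=\pi_H\theta,\quad\eta'=\pi_H\theta',\quad 0<s<1, \tag{6}$$
and their parameters belong to $K_H$ by (D).

Call a face $H$ *harmless* if $\dim H\le1$, or if $\dim H=2$ and $\pi_H\Theta=lin(H)$. Faces of a harmless face are harmless.

*Lemma 7:* If $H$ is harmless, the combinations (6) belong to $\mathcal C$.

*Proof:* If $\dim H=2$ or $\eta\ne\eta'$, their parameters lie in $ri(K_H)$, and (A) applies. Otherwise all combinations equal $P^*=Q_{H,\eta}$, which is obtained from either of the two PMs by conditioning on $cl(H)$.

Take sequences $Q_{\vartheta_n}$ and $Q_{\vartheta_n'}$ approximating the two PMs, with finite divergences tending to zero. Integrability is preserved by conditioning, so $\langle\vartheta_n-\eta,x\rangle$ and $\langle\vartheta_n'-\eta,x\rangle$ are $P^*$-integrable. Thus $D(P^*\|Q_{(\vartheta_n+\vartheta_n')/2})$ is finite, and it tends to zero by (D) and (B). $\square$

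Let $\mathcal H$ be the union of the sets $\mathcal C\cap\mathcal E^H$ over all harmless $H$. Call a collection $\mathcal F$ of faces *separated* if any two different members have an empty or harmless intersection. By Lemma 7, for separated $\mathcal F$ and convex sets $Y^F\subseteq S_F$, the family
$$\mathcal H\cup\bigcup_{F\in\mathcal F}\{Q_{F,\theta}:\theta\in Y^F\} \tag{7}$$
is a log-convex subfamily of $\mathcal C$.

*Proof of Theorem 2:* (iii) The family $\mathcal E_\mu$ is log-convex. Proposition 2 applies to each of the countably many proper faces of $cc(\mu)$.

(ii) The two-dimensional faces form a separated collection. We show that the facets split into five separated collections. Proposition 2 and (7) then cover $\mathcal C$ by $\mathcal E_\mu$ and $6N_0$ further log-convex families.

Join two facets $F,F'$ if $H=F\cap F'$ is two-dimensional and not harmless. It suffices to prove that the finite subgraphs of this graph are planar, and we may assume there is an edge. Draw the edge $FF'$ on the unit sphere of $\mathbb R^4$ as the shorter great-circle arc from $n_F$ to $n_{F'}$. Its inner points expose exactly $H$, and $H$ lies in only two facets by Lemma 5. So the drawing has no crossings.

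Let $Z$ be the closed convex cone generated by all facet normals. For an edge $FF'$, the convex set $\pi_H\Theta$ lies in a half-plane of $lin(H)$. Hence $\langle w,\cdot\rangle$ is bounded above on $\Theta$ for some nonzero $w\in lin(H)$. By (C), this functional is nonpositive on $Z$, and it vanishes on the arc. Thus all arcs lie in the boundary of $Z$.

If $Z$ has empty interior, the arcs lie in a hyperplane, and so on a two-dimensional sphere. Otherwise, take an interior point $z$ of $Z\neq\mathbb R^4$. Each line parallel to $z$ meets the boundary of $Z$ at most once. Projecting along $z$ and normalizing therefore carries the arcs injectively to a two-dimensional sphere. This proves planarity.

(i) For a facet $F$, put $\Pi_F=cl(\pi_F\Theta)$. By (A) and (C), $ri(\Pi_F)\subseteq S_F\subseteq\Pi_F$. We cover $S_F$ by convex subsets $Y_j^F$. If $\dim\Pi_F\le1$, take $Y_1^F=Y_2^F=S_F$.

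Suppose $\dim\Pi_F=2$, and let $L$ be a side, that is, a one-dimensional face of $\Pi_F$. The only faces of $K_F$ that contain two different points of $L$ are $K_F\cap L$ and $K_F$. So the points of $S_F\cap L$ with $G(\theta)\subseteq L$ are pairwise concordant, and so are its other points. By Lemma 3, $S_F\cap L$ has at most two connected components.

Colour the extreme points of $\Pi_F$ so that the endpoints of each side differ. Each extreme point is in at most two sides, and a cycle of sides would be the whole boundary. Hence the colours $1,2$ suffice unless $\Pi_F$ is a compact polygon, in which case we use $1,2,3$. Give the infinite ends of unbounded sides colours too, so that the two ends of every side differ.

Split each $S_F\cap L$ into two disjoint, possibly empty intervals, one for each end of $L$, with neither containing the opposite endpoint. Each interval receives the colour of its end. Let $Y_j^F$ consist of $ri(\Pi_F)$ and the boundary points in $S_F$ of colour $j$. This set is convex, since it meets every side in a convex set.

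The facets form a separated collection. If no $\Pi_F$ is a two-dimensional compact polygon, then $\mathcal C$ is covered by $\mathcal E_\mu$ and the two families (7) built from the sets $Y_1^F$ and from the sets $Y_2^F$.

Suppose that some $\Pi_F$ is such a polygon. By (C), any other facet $F'$ has normal $-n_F$. So there is at most one, and $\Pi_{F'}=\Pi_F$. If there is none, put $F'=F$. Use the same colouring of vertices for $F$ and $F'$. For each side $L$, add $\pi_F\Theta\cap ri(L)$ to $Y_j^F$ and $Y_j^{F'}$, where $j$ is the colour missing at the ends of $L$. The enlarged sets remain convex, and by (C) they remain in $S_F$ and $S_{F'}$. The three sets $Y_j^F\cap Y_j^{F'}$ now cover $\pi_F\Theta$.

To the family (7) of colour $j$, add all $Q_\vartheta$ with $\vartheta\in\Theta$ and $\pi_F\vartheta\in Y_j^F\cap Y_j^{F'}$. By (6) and Lemma 7, the three resulting families are log-convex, and their union is $\mathcal C$. $\square$

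## IV. A single segment

Although no countable decomposition need exist, the closure is simple along each log-convex segment.

*Theorem 3:* Let $\mu$ be a measure on $\mathbb R^d$, $d\ge2$, and let $P,P'\in\mathcal C$ be not mutually singular. Let $J$ be the set of $s\in(0,1)$ for which their log-convex combination with weight $s$ belongs to $\mathcal C$. Then $J$ has at most $\max\{d-1,2d-5\}$ connected components. For every $d\ge2$, this number is attained.

*Proof:* The combinations have the form (6). We may assume that $H$ is a proper face and $\eta\ne\eta'$, since otherwise $J$ is empty or equal to $(0,1)$. Apply Lemma 4 with $K=K_H$ and $\tau=\eta'-\eta$, so that $k\le d-1$. Let $s_1<\dots<s_n$ belong to different components of $J$.

Suppose first that $\dim M(s_i)\ge2$ for all $i$. By Lemma 2, $M$ is not constant on $[s_i,s_{i+1}]$. So the integers $\dim M^-(s_i)-\dim M^+(s_i)$ increase strictly. They lie between $2-k$ and $k-2$, whence $n\le2k-3\le2d-5$.

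Otherwise, $M(s_j)=\mathbb R\tau$ for some $j$. For $j\le i<n$, choose $s\in(s_i,s_{i+1})\setminus J$. Since $M(s_j)\subseteq M(s)$, Lemma 2 applied to $s_j$ and $s_{i+1}$ yields a vector in $M(s_{i+1})\setminus M(s)$. This vector belongs to $M^+(s)\subseteq M^+(s_j)$, so it does not belong to $M^-(s)\supseteq M^-(s_i)$. Hence the spaces $M^+(s_j)\cap M^-(s_i)$, $j\le i\le n$, increase strictly, and
$$n-j\le\dim M^+(s_j)-1 .$$
Symmetrically, $j-1\le\dim M^-(s_j)-1$. These two dimensions sum to at most $k+1$, so $n\le k\le d-1$.

Attainment is trivial for $d=2$. For $d=3$, it follows from [4, Proposition 1], with the parameters $(0,-3,0)$ and $(0,0,0)$.

For $d\ge4$, let $m=d-2$ and use the construction of Section II with parameters $(z,y)\in\mathbb R\times\mathbb R^m$. Below, $n\ge1$ and $1\le i\le m$. The first list consists of the functions
$$-e^ny_i-n+\frac nm\Big(\pm(z-i)-\frac23\Big),$$
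with both signs. The second consists of $-ny_i-2\ln n$ and
$$n\Big(z-i-\frac16\Big)-n^2\sum_{j>i}y_j-2\ln n,\qquad n\Big(i-\frac16-z\Big)-n^2\sum_{j<i}y_j-2\ln n .$$

Then $dom(\Lambda_\nu)\supseteq[0,m+1]\times[0,\infty)^m$. The set $\Xi$ consists of the points $(z,y)$ with $y\ge0$, $y\neq0$ and
$$\min\{i:y_i>0\}-\tfrac16\ \le\ z\ \le\ \max\{i:y_i>0\}+\tfrac16 .$$

Let $1\le z\le m$ and $I(z)=\{i:|z-i|<2/3\}$. By (1), $D(P_{(z,0)}\|P_{(z',y)})$ is finite exactly when $y_i=0$ for all $i\notin I(z)$. Lemma 1(i) and (ii) therefore show that $P_{(z,0)}\in\mathcal C$ if and only if
$$\min I(z)-\tfrac16\le z\le\max I(z)+\tfrac16 .$$
This means that $|z-i|\le1/6$ for some $i\le m$, or $i+1/3<z<i+2/3$ for some $i<m$. For $P=P_{(1,0)}$ and $P'=P_{(m,0)}$, the set $J$ thus has $2m-1=2d-5$ components. $\square$
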